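# Under-identification bias and the price of an unknown design in a class of linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear inverse problem observed at $n$ random design points is in general not identified, even when its limiting operator is injective. We determine when this matters for inference on linear functionals. The errors are normal with known variance, the parameter set is convex and symmetric, and the regression functions are uniformly bounded. The benchmark is the optimal interval length when the law of the design is known. We prove that the bias-aware interval that conditions on the design attains this benchmark, up to a constant and uniformly over sample sizes, design laws and functionals, if and only if the model cannot closely fit random signs of large total energy. When this criterion fails, every other procedure that is not given the design law also fails to attain the benchmark uniformly, whether or not it conditions on the design. The worst-case loss is determined up to logarithmic factors. The criterion holds for some classes that are not Donsker. We apply the results to functional linear regression, and to instrumental regression with a known first stage.

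**Key Words:** Bias-aware interval; conditional inference; inverse problem; modulus of continuity; random design; under-identification.

## 1 Introduction

Many inverse problems in econometrics are observed through an operator with values in $\mathbb R^n$, built from $n$ regressors or instruments. Florens, Horowitz and Van Keilegom (2016) point out that the bias of an estimated linear functional then has two sources. One is regularisation. The other is under-identification: the sampled operator has a null space, on which the data are silent. They construct confidence intervals conditionally on the design, and assume that the second bias is negligible, so that the rates are those of the limiting inverse problem.

This assumption raises two questions. For which models does inference based on the sampled operator perform as well as inference based on the limiting one? And when it does not, is conditioning to blame, or is the loss unavoidable for anyone who does not know the law of the design?

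The purpose of this paper is to answer both questions with one criterion. We work with an i.i.d. design, normal errors of known variance, and an arbitrary convex symmetric class of uniformly bounded regression functions. Place values $\pm w_1,\dots,\pm w_n$ with random signs at $n$ points, and fit them by least squares within the model. The criterion is that the Euclidean norm of $w$ never exceeds a constant multiple of one plus the root mean squared norm of the residual. Theorem 3.1 shows the following.

- If the criterion holds, the usual conditional interval is within a constant factor of the best interval that knows the design law. The constant is the same for all sample sizes, all design laws and all functionals, regular or irregular.
- If it fails, no estimator or interval that is not given the design law has this property.

The theorem also gives the size of the worst-case loss up to logarithmic factors. It is a statement about all design laws at once, and the unfavourable laws in its proof are discrete and depend on $n$. For one fixed design law we prove a separate necessary condition, in terms of metric entropy, for conditional intervals to have root-$n$ length for every regular functional (Theorem 6.2).

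Optimal intervals for a given design are due to Donoho (1994), and were developed for econometrics by Armstrong and Kolesár (2018). Robins and Ritov (1997) showed that knowing the design law can be decisive. Lower bounds for particular classes are given by Armstrong and Kolesár (2021), who find a smoothness threshold at half the dimension for conditional inference on treatment effects, and by Cai and Guo (2017) and Armstrong, Kolesár and Kwon (2020) in high-dimensional regression. Ma et al. (2022) determine the price of an unknown sampling law for finitely many unrestricted bounded means, which corresponds to a cube in our setting. On the positive side, Hirshberg and Wager (2021) obtain efficiency for regular functionals under Donsker conditions, and Mou et al. (2023) treat irregular functionals over reproducing kernel Hilbert spaces. Krieg and Sonnleitner (2024) study noiseless random designs for Sobolev classes. We know of no earlier necessary and sufficient condition for general convex classes.

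Section 2 introduces the model and the benchmark, and Section 3 states the criterion. Its sufficiency is proved in Section 4 and its necessity in Section 5. Section 6 relates it to shattering and entropy. Section 7 contains examples.

## 2 Bias-aware intervals in a class of linear inverse problems

We observe
$$Y_i=K\varphi(X_i)+U_i,\qquad i=1,\dots,n. \tag{2.1}$$
The following assumptions are in force throughout.

- The $X_i$ are i.i.d. with law $P$ on a measurable space $\mathcal X$. The $U_i$ are i.i.d. $N(0,1)$ and independent of the design.
- The parameter $\varphi$ lies in a closed, bounded, convex and symmetric subset $\mathcal C\neq\{0\}$ of a separable Hilbert space $\mathcal E$. In the weak topology, $\mathcal C$ is compact and metrisable.
- The map $K$ is known. The value $K\varphi(x)$ is linear and weakly continuous in $\varphi\in\mathcal C$, and measurable in $x$. It satisfies $|K\varphi(x)|\le B$ for some $B\ge1$.

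The target is $\theta=L\varphi$. By a *functional* we mean a linear map $L$ that is weakly continuous and not identically zero on $\mathcal C$, for instance $L\varphi=\langle\varphi,\mu\rangle$. The confidence level is $1-\delta$, with $0<\delta\le1/8$.

The two examples of Florens et al. (2016) have this form.

1. **Functional linear regression.** The design point is a curve $x$ in a bounded subset of $\mathcal E$, and $K\varphi(x)=\langle x,\varphi\rangle$.
2. **Instrumental regression.** The design point is the instrument $W$, and $K\varphi(x)=E(\varphi(Z)\mid W=x)$. The conditional law of $Z$ given $W$ is known, and $P$ is the law of $W$.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_P$ and $\langle\cdot,\cdot\rangle_P$ for the norm and scalar product of $L^2(P)$. For $x\in\mathcal X^n$, let $K_x\varphi=(K\varphi(x_i))_{i\le n}$ be the sampled operator. Put $\mathcal F=K\mathcal C$ and $\mathcal F_x=K_x\mathcal C$. The latter is a compact convex symmetric subset of $\mathbb R^n$.

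The sampled and limiting moduli of continuity are
$$\omega_x(t)=\sup\{L\varphi:\varphi\in\mathcal C,\ |K_x\varphi|\le t\},\qquad 
\omega_P(t)=\sup\{L\varphi:\varphi\in\mathcal C,\ \|K\varphi\|_P\le t\}.$$
Both are nondecreasing and satisfy $\omega(ct)\le c\,\omega(t)$ for $c\ge1$. For weights $v\in\mathbb R^n$ and $a\in L^2(P)$, define the worst-case biases
$$b_x(v)=\sup_{\varphi\in\mathcal C}\Big|L\varphi-\sum_iv_iK\varphi(x_i)\Big|,\qquad b_P(a)=\sup_{\varphi\in\mathcal C}\big|L\varphi-\langle a,K\varphi\rangle_P\big|.$$
Since $\mathcal C$ is compact, convex and symmetric, the minimax theorem gives
$$\omega_x(t)=\inf_v\{b_x(v)+t|v|\},\qquad \omega_P(t)=\inf_a\{b_P(a)+t\|a\|_P\}. \tag{2.2}$$
In particular, $\omega_x(0)$ is the bias that no choice of weights can remove. It is the bias due to under-identification.

**The conditional interval.** Let $z$ be the $(1-\delta/2)$-quantile of the standard normal law, so that $z>1$. Let $v$ attain the first infimum in (2.2) for $t=z$ and the observed design $X$. Then
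$$I_n=\sum_iv_iY_i\pm\omega_X(z) \tag{2.3}$$
covers $\theta$ with probability at least $1-\delta$, given $X$. It does not use $P$, and its length lies between $2\omega_X(1)$ and $2z\,\omega_X(1)$.

No conditionally valid interval is shorter by more than a constant factor. To see this, let $\varphi$ attain $\omega_x(1)$. The laws of $Y$ under $0$ and $\varphi$ are within $0.39$ in total variation. Under $0$, such an interval therefore contains both $0$ and $L\varphi$ with probability at least $1-2\delta-0.39>1/3$.

**The benchmark.** Define
$$r_n(P,L)=\omega_P(n^{-1/2})>0 .$$
This is the optimal order of length when $P$ is known. Indeed, $n^{-1}\sum_ia(X_i)Y_i$ has bias at most $b_P(a)$ and variance at most $(1+B^2)\|a\|_P^2/n$. By (2.2) and Chebyshev's inequality, it yields an interval of length at most $C(B,\delta)\,r_n(P,L)$.

Conversely, let $\varphi$ attain $r_n(P,L)$. The laws of the sample under $\pm\varphi/4$ have Kullback–Leibler divergence at most $1/8$, and so total variation distance at most $1/4$. Hence, for every estimator $\hat\theta$ and every $A<1/4$,
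$$\sup_{\varphi\in\mathcal C}\Pr\nolimits_{P,\varphi}\big(|\hat\theta-L\varphi|>A\,r_n(P,L)\big)>1/4. \tag{2.4}$$

## 3 The criterion

We measure the loss relative to the benchmark in two ways. The *price of conditioning* is
$$\Pi_n^c=\sup_{P,L}\frac{E_P\,\omega_X(1)}{r_n(P,L)} .$$
The *price of an unknown design*, $\Pi_n$, is the infimum of the numbers $A$ with the following property: for each functional $L$ there is an estimator $\hat\theta$, not depending on $P$, such that
$$\Pr\nolimits_{P,\varphi}\big(|\hat\theta-L\varphi|>A\,r_n(P,L)\big)\le 1/4\qquad\text{for all }P\text{ and all }\varphi\in\mathcal C. \tag{3.1}$$
The estimator may be nonlinear, and the probability in (3.1) is unconditional. By (2.4), $\Pi_n\ge1/4$.

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent fair signs. For $x\in\mathcal X^n$ and $w\in\mathbb R^n$, put
$$d_x(w)^2=E\min_{f\in\mathcal F}\sum_{i=1}^n\big(\varepsilon_iw_i-f(x_i)\big)^2,$$
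and define
$$J_n=\sup_{x,w}\frac{|w|}{1+d_x(w)},\qquad \bar J_n=\max_{m\le n}J_m .$$
These numbers involve neither a design law nor a functional. Since $|w|-B\sqrt n\le d_x(w)\le|w|$, we have $1\le J_n\le B\sqrt n$.

**Theorem 3.1.** *Under the assumptions of Section 2, the following statements are equivalent.*

*(a) $\sup_nJ_n<\infty$.*

*(b) There is a constant $A$ such that the conditional interval (2.3) has expected length at most $A\,r_n(P,L)$ for all $n$, $P$ and $L$.*

*(c) There is a constant $A$ such that, for all $n$ and $L$, some interval not depending on $P$ has unconditional coverage at least $1-\delta$ and expected length at most $A\,r_n(P,L)$ under every $P$ and every $\varphi\in\mathcal C$.*

*(d) $\sup_n\Pi_n<\infty$.*

*Moreover, there are a universal constant $C$ and a constant $c>0$ depending only on $B$ such that, for every $n$,*
$$\frac{c\,J_n}{\log(2J_n)}\le\Pi_n\le4\,\Pi_n^c,\qquad 
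c\,J_n\le\Pi_n^c\le C\,\bar J_n\min\big\{\bar J_n,\sqrt{\log(2n)}\big\}. \tag{3.2}$$

**Proof.** The two lower bounds in (3.2) are Propositions 5.1 and 5.2. The last upper bound follows from Propositions 4.2 and 6.1.

The linear estimator whose weights attain (2.2) with $t=1$ has mean absolute error at most $E_P\,\omega_X(1)$. Markov's inequality then gives $\Pi_n\le4\Pi_n^c$.

By (3.2), (a) implies (b), and (d) implies (a). Clearly (b) implies (c). Under (c), the length exceeds $8A\,r_n(P,L)$ with probability at most $1/8$. The midpoint of the interval therefore satisfies (3.1) with $4A$ in place of $A$, which gives (d). $\square$

It follows from (3.2) that
$$\max_{m\le n}\Pi_m^c\le C(B)\,(\log 2n)^{3/2}\max_{m\le n}\Pi_m .$$
Thus, in the worst case, almost all of the loss incurred by conditioning is already incurred by not knowing $P$. We do not determine whether the logarithmic gaps in (3.2) can be closed. They do not affect the equivalence of (a)–(d).

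## 4 Length of the conditional interval

Fix $P$. For $a\in L^2(P)$, let
$$\Lambda_n(a)=E\sup\Big\{\langle a,f\rangle_P: f\in\mathcal F,\ \sum_{i\le n}f(X_i)^2\le1\Big\},\qquad \Lambda_n=\sup_{\|a\|_P\le1}\Lambda_n(a).$$
For every $L$ and $a$ we have $E\,\omega_X(1)\le b_P(a)+\Lambda_n\|a\|_P$. Hence, by (2.2),
$$E\,\omega_X(1)\le\omega_P(\Lambda_n)\le\max\{1,\sqrt n\,\Lambda_n\}\;r_n(P,L). \tag{4.1}$$

The usual way to bound $\Lambda_n$ is to compare $\langle a,f\rangle_P$ with its sample average, uniformly in $f$. This requires a condition of Donsker type, which is more than we have. Instead, we use a small part of the sample to move a small part of the measure $a\,dP$ onto design points, and treat the remainder with the rest of the sample. Amplifying a weak gain by means of fresh observations is an idea from boosting (Schapire, 1990).

**Lemma 4.1.** *Let $R>0$ and $0<\eta\le1$. Suppose that $d_x(w)\ge\eta R$ for all $m\le n$, all $x\in\mathcal X^m$ and all $w\in\mathbb R^m$ with $|w|=R$. Then*
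$$\Pi_n^c\le A:=32\Big(\frac R\eta+\frac1{\eta^2}\Big).$$

**Proof.** By (4.1), it suffices to show that $\Lambda_n\le A/\sqrt n$ for every $P$.

*Step 1: weights from the residuals.* Fix $x\in\mathcal X^m$ and $w\ne0$. Write $\varepsilon w=(\varepsilon_iw_i)_i$ and $\lambda=|w|/R$, and let $h_x(v)=\max_{y\in\mathcal F_x}v\cdot y$.

Let $\pi$ be the Euclidean projection of $\varepsilon w$ on $\lambda\mathcal F_x$, and put $v^0=\varepsilon w-\pi$. The characterisation of a projection gives $v^0\cdot\pi=\lambda h_x(v^0)$. Therefore
$$v^0\cdot\varepsilon w=|v^0|^2+\lambda h_x(v^0),$$
and both terms on the right are nonnegative. By hypothesis,
$$E|v^0|^2=\lambda^2d_x(w/\lambda)^2\ge\eta^2|w|^2 .$$

Put $v=\kappa v^0$, where $\kappa=\eta^2|w|^2/E(v^0\cdot\varepsilon w)\in(0,1]$. Since $\mathcal F_x$ is symmetric, $v$ is an odd function of $\varepsilon$. Taking expectations over the signs, we obtain
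$$Ev=0,\quad E(v\cdot\varepsilon w)=\eta^2|w|^2,\quad E|v|^2\le\eta^2|w|^2,\quad Eh_x(v)\le\eta^2R|w|. \tag{4.2}$$
For $w=0$, take $v=0$. The vector $v$ is measurable in $(x,w,\varepsilon)$, because $v^0$ is the unique minimiser of $y\mapsto\frac12|y-\varepsilon w|^2+\lambda h_x(y)$.

*Step 2: a recursion.* Let $1\le m<k\le n$ and $\|a\|_P=1$. Apply Step 1 with $x=(X_1,\dots,X_m)$, with $w_i=a(X_i)$, and with signs independent of the design. Note that $E|w|^2=m$.

Let $H=\{i\le m:\varepsilon_i=1\}$. Let $\mathcal G$ be generated by the signs and by the $X_i$ with $i\le m$ and $i\notin H$. Given $\mathcal G$, the points $(X_i)_{i\in H}$ are i.i.d. with law $P$, and the conditional expectations below are integrals over these points. Define the $\mathcal G$-measurable functions
$$g(\xi)=\sum_{i\in H}E(v_i\mid\mathcal G,X_i=\xi),\qquad a'=a-\frac g{2m}.$$
Then $\langle g,f\rangle_P=E\big(\sum_{i\in H}v_if(X_i)\mid\mathcal G\big)$ for every $f\in L^2(P)$. By (4.2), and by the Cauchy–Schwarz and Jensen inequalities,
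$$E\langle a,g\rangle_P=\tfrac12E\big(v\cdot(w+\varepsilon w)\big)=\tfrac12\eta^2m,\qquad E\|g\|_P^2\le m\,E|v|^2\le\eta^2m^2 .$$
Consequently,
$$E\|a'\|_P^2\le1-\frac{\eta^2}2+\frac{\eta^2}4\le q^2,\qquad\text{where } q=1-\frac{\eta^2}8 .$$

For all $f\in\mathcal F$ with $\sum_{i\le k}f(X_i)^2\le1$, simultaneously,
$$\langle g,f\rangle_P=E\Big(\sum_{i\le m}v_if(X_i)\Bigm|\mathcal G\Big)-\sum_{i\le m,\ i\notin H}E(v_i\mid\mathcal G)f(X_i)\le E\big(h_x(v)+|v|\bigm|\mathcal G\big).$$
Such an $f$ also satisfies $\sum_{m<i\le k}f(X_i)^2\le1$, and $a'$ is independent of these last $k-m$ points. Write $a=a'+g/(2m)$, take the supremum over $f$, and then take expectations. Using (4.2) once more, we get
$$\Lambda_k\le q\,\Lambda_{k-m}+\frac{\eta^2R+\eta}{2\sqrt m}. \tag{4.3}$$

*Step 3: induction on $k$.* The hypothesis with $m=1$ implies that $|f|\le R$ for all $f\in\mathcal F$. So for $k<8/\eta^2$ we have $\Lambda_k\le R\le A/\sqrt k$.

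For $k\ge8/\eta^2$, take $m=\lfloor\eta^2k/8\rfloor$. Then $m\ge\eta^2k/16$ and $k-m\ge qk$. By (4.3) and the induction hypothesis,
$$\sqrt k\,\Lambda_k\le\sqrt q\,A+2(\eta R+1)\le\Big(1-\frac{\eta^2}{16}\Big)A+2(\eta R+1)=A.\qquad\square$$

**Proposition 4.2.** *For every $n$, $\Pi_n^c\le256\,\bar J_n^2$.*

**Proof.** If $|w|=2\bar J_n$, the definition of $\bar J_n$ gives $d_x(w)\ge1$. Apply Lemma 4.1 with $R=2\bar J_n$ and $\eta=1/R$. $\square$

## 5 Lower bounds

We begin with arbitrary estimators. A function in the null space of the sampled operator cannot be used against them, since under (3.1) the parameter is fixed before the design is drawn.

We therefore draw $P$ and $\varphi$ together. The sign of the regression function at a point is tied to the probability of that point, in such a way that the signs are unbalanced overall but almost balanced among the points that are observed. This uses moment matching for Poisson mixtures, as in Wu and Yang (2019).

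**Proposition 5.1.** *For every $n$, $\Pi_n\ge c\,J_n/\log(2J_n)$, where $c>0$ depends only on $B$.*

**Proof.** Since $\Pi_n\ge1/4$, we may suppose that $J_n>400B$. Choose $x\in\mathcal X^n$ and $w$ with $|w|/(1+d)\ge J_n/2$, where $d=d_x(w)$. Put
$$u=\frac{w}{10(1+d)},\qquad \rho=|u|,\qquad M=\lceil2\log_2\rho\rceil+13 .$$
Then $J_n/20\le\rho\le J_n/10$ and $\rho\ge20B$. Since $|w_i|\le B+d$, we have $|u_i|\le B/10$. It follows that $n\ge(10\rho/B)^2\ge40000$.

*Step 1: a law for probabilities and signs.* Let $p_*=(2M+1)^{-2}$. Let $y_0,\dots,y_M$ be the extremal points of the Chebyshev polynomial $T_M$, mapped affinely to $[p_*,1]$. Let $c_j$ be the Lagrange weights for extrapolation from these points to $0$. Then
$$\sum_jc_j=1,\qquad\sum_jc_jy_j^l=0\quad(1\le l\le M).$$
The $c_j$ alternate in sign, so
$$C_*:=\sum_j|c_j|=T_M\Big(\frac{1+p_*}{1-p_*}\Big)\le\Big(\frac{1+\sqrt{p_*}}{1-\sqrt{p_*}}\Big)^M=\Big(1+\frac1M\Big)^M\le e .$$

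Define a random pair $(p,t)$ as follows. With probability $|c_j|/(2C_*)$, it equals $(y_j,\operatorname{sign}c_j)$. With the remaining probability $1/2$, $p=4$ and $t$ is a fair sign. Then
$$p_*\le p\le4,\qquad Ep\ge2,\qquad Et=1/(2C_*)>1/6 .$$

Given $(p,t)$, let $N$ be Poisson with mean $p$, and put $\beta_k=E(t\,1\{N=k\})$. Thus
$$\beta_k=\frac1{2C_*}\sum_jc_j\,e^{-y_j}\frac{y_j^k}{k!}.$$
Expand the exponential. For $k\ge1$, all terms of total degree at most $M$ vanish, and therefore
$$\sum_{k\ge1}k|\beta_k|\le\frac12\sum_{l>M}\sum_{k=1}^l\frac{k}{k!\,(l-k)!}=\frac12\sum_{l\ge M}\frac{2^l}{l!}\le\frac{e^4}{2}\,2^{-M}. \tag{5.1}$$

*Step 2: the two hypotheses.* Let $(p_i,t_i)$, $i\le n$, be independent copies of $(p,t)$. If $\varsigma$ is an independent vector of fair signs, then $(\varsigma_it_i)_i$ is again a vector of fair signs. Hence some fixed $\varsigma$ makes the mean squared distance from $(\varsigma_it_iw_i)_i$ to $\mathcal F_x$ at most $d^2$.

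Replace $u_i$ by $\varsigma_iu_i$, and divide the best fits by $10(1+d)$. This gives $\varphi_t\in\mathcal C$ with
$$K\varphi_t(x_i)=t_iu_i+e_i,\qquad E|e|^2\le1/100 .$$
Define
$$P_p=\frac{\sum_ip_i\delta_{x_i}}{\sum_ip_i},\qquad L\varphi=\frac1\rho\sum_iu_iK\varphi(x_i),$$
where $\delta_{x_i}$ is the point mass at $x_i$. Under $H_+$ the model is $(P_p,\varphi_t)$, and under $H_-$ it is $(P_p,-\varphi_t)$.

Each index $i$ has probability at least $p_*/(4n)$, and $|L\varphi|\le|K_x\varphi|$. Hence
$$r_n(P_p,L)\le2/\sqrt{p_*}=2(2M+1). \tag{5.2}$$
The root mean squared deviation of $L\varphi_t$ from $\rho\,Et$ is at most $\max_i|u_i|+1/10\le B/5$. So, by Chebyshev's inequality,
$$\Pr(L\varphi_t\le\rho/12)\le\Big(\frac{12B}{5\rho}\Big)^2<0.015. \tag{5.3}$$

*Step 3: the hypotheses are hard to distinguish.* Consider the experiment in which, for each $i$, we observe a Poisson count $N_i$ with mean $p_i$, and $N_i$ responses at $x_i$.

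First delete the errors $e_i$. Given $(p_i,t_i)_i$, this changes the law of the data by a Kullback–Leibler divergence of $\sum_ip_ie_i^2/2\le2|e|^2$. By Pinsker's inequality, each of the two mixture laws moves by at most $E|e|\le0.1$ in total variation.

After this deletion, the data are independent across $i$. Let $G_\pm$ be the density of $k$ independent $N(\pm u_i,1)$ variables, and let $b=\beta_k/\Pr(N=k)\in[-1,1]$. Given $N_i=k$, the responses at $x_i$ have density
$$g_\pm=\tfrac12(1\pm b)G_++\tfrac12(1\mp b)G_-\qquad\text{under }H_\pm .$$
Write $\mathsf h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Then
$$\mathsf h^2(g_+,g_-)\le\int\frac{(g_+-g_-)^2}{g_++g_-}=b^2\int\frac{(G_+-G_-)^2}{G_++G_-}\le2b^2\,\mathsf h^2(G_+,G_-)\le2|b|\,k\,u_i^2 .$$
The counts have the same law under both hypotheses. Average over $k$, sum over $i$ and use (5.1). The squared Hellinger distance between the two product laws is then at most $e^4\rho^22^{-M}\le0.01$. Altogether, $H_+$ and $H_-$ are within $0.3$ in total variation.

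*Step 4: conclusion.* The counts $N_i$ are i.i.d., with mean at least $2$ and variance at most $8$. So their sum is less than $n$ with probability at most $8/n$. When it is at least $n$, draw $n$ of the observations at random without replacement. Given $(p_i,t_i)_i$ and the total count, they form a sample from model (2.1) with design law $P_p$.

Suppose that $\hat\theta$ satisfies (3.1) with $2(2M+1)A\le\rho/12$. Apply it to this sample, and decide between $H_+$ and $H_-$ by its sign. By (5.2) and (5.3), each error probability is at most $1/4+0.015+8/n<0.3$. This requires a total variation distance greater than $0.4$, which contradicts Step 3.

Hence $\Pi_n\ge\rho/(24(2M+1))$, and the result follows. $\square$

For conditional intervals the logarithm is not needed.

**Proposition 5.2.** *For every $n$, $\Pi_n^c\ge c\,J_n$, where $c>0$ depends only on $B$.*

**Proof.** We have $\Pi_n^c\ge\Pi_n/4\ge1/16$ and $J_1\le B$. It therefore suffices to show that $\Pi_n^c\ge J_n/24-1/3$ for $n\ge2$.

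Fix $x\in\mathcal X^n$ and $w\ne0$. Let $d=d_x(w)$, and let $\varphi_\varepsilon$ give the best fit to $\varepsilon w$. Take $P=n^{-1}\sum_i\delta_{x_i}$, and let $N_i$ be the number of times that index $i$ is drawn. For a vector of fair signs $\varsigma$, independent of the design, put
$$L_\varsigma\varphi=|w|^{-1}\sum_i\varsigma_iw_iK\varphi(x_i).$$
Then $r_n(P,L_\varsigma)\le1$.

Obtain $\varsigma'$ from $\varsigma$ by changing the signs at the indices with $N_i>0$. It is also a vector of fair signs independent of the design. The parameter $\varphi=(\varphi_\varsigma+\varphi_{\varsigma'})/2\in\mathcal C$ satisfies
$$K\varphi(x_i)=\varsigma_iw_i1\{N_i=0\}+e_i,\qquad E|e|^2\le d^2,\qquad E|K_X\varphi|^2=E\sum_iN_ie_i^2\le d^2 .$$

The event $G=\{|K_X\varphi|\le3(1+d)\}$ has probability at least $8/9$. The variable $|w|^{-1}\sum_iw_i^21\{N_i=0\}$ lies in $[0,|w|]$ and has mean at least $|w|/4$. Hence
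$$E\,\omega_X(1)\ge\frac{E(1_G\,L_\varsigma\varphi)}{3(1+d)}\ge\frac{(\frac14-\frac19)|w|-d}{3(1+d)}\ge\frac{|w|}{24(1+d)}-\frac13 .$$
Here the expectation is also over $\varsigma$, so the bound holds for some fixed $\varsigma$. $\square$

## 6 Shattering and entropy

### 6.1 The order of the price

Let
$$s_m=\sup\{s\ge0:\ [-s,s]^m\subset\mathcal F_x\text{ for some }x\in\mathcal X^m\},\qquad S_n^2=\sum_{m\le n}s_m^2 .$$
The sequence $s_m$ is nonincreasing. It is the inverse of the fat-shattering dimension of $\mathcal F$. Clearly $J_m\ge\sqrt m\,s_m$.

**Proposition 6.1.** *There are universal constants $C$ and $C'$ such that*
$$\Pi_n^c\le C(1+S_n)\le C'\bar J_n\sqrt{\log(2n)} .$$

**Proof.** The second inequality follows from $s_m^2\le\bar J_n^2/m$.

For the first, we use a counting argument in the spirit of Elton (1983). It rests on the lemma of Sauer (1972): a set of sign vectors of length $k$ that does not take all $2^l$ values on any $l$ coordinates has at most $\sum_{j<l}\binom kj$ elements.

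Consider $k$ points with weights $w_i\ge u>2s_{\lceil k/8\rceil}$. Call a sign vector $\varepsilon$ *easy* if there are $f\in\mathcal F$ and a set $D$ of at most $k/100$ indices such that $\varepsilon_if(x_i)\ge u/2$ for all $i\notin D$.

Fix $D$. Suppose that the corresponding sign vectors took all values on some $\lceil k/8\rceil$ indices outside $D$. The support function of $\mathcal F$ restricted to those points would then dominate that of the cube of half-width $u/2$. The restriction would contain this cube, contrary to the choice of $u$.

By Sauer's lemma, there are therefore at most $2^{0.55k}$ patterns outside $D$. There are at most $2^{0.01k}$ patterns on $D$, and at most $2^{0.09k}$ sets $D$. So $\varepsilon$ is easy with probability at most $2^{-0.35k}<4/5$.

When $\varepsilon$ is not easy, every fit errs by at least $u/2$ at more than $k/100$ points. The expected minimal sum of squares on these $k$ points is thus at least $ku^2/2000$. Hence, for any $u\ge0$ with $w_i\ge u$, it is at least
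$$k\big(u^2-4s_{\lceil k/8\rceil}^2\big)/2000. \tag{6.1}$$

Now let $m\le n$, $x\in\mathcal X^m$ and $w\in\mathbb R^m$. We may assume that $w_1\ge\dots\ge w_m\ge0$. Use the disjoint blocks $\{1\}$ and $(2^{j-1},2^j]$, for $2\le2^j\le m$. Block $j\ge0$ has $k_j=\lceil2^{j-1}\rceil$ elements and smallest weight $u_j=w_{2^j}$. By monotonicity,
$$\sum_jk_ju_j^2\ge\tfrac12|w|^2,\qquad\sum_jk_js_{\lceil k_j/8\rceil}^2\le16\,S_n^2 .$$
Summing (6.1) over the blocks gives
$$2000\,d_x(w)^2\ge\tfrac12|w|^2-64S_n^2 .$$
Lemma 4.1 now applies with $R=16(1+S_n)$ and $\eta^2=1/8000$. $\square$

So the criterion holds if $\sum_ms_m^2<\infty$, and it fails unless $s_m=O(m^{-1/2})$. For comparison, the condition of Rudelson and Vershynin (2006) for the uniform Donsker property is the stronger requirement $\sum_ms_m/\sqrt m<\infty$.

If $s_m\asymp m^{-\kappa}$ with $0\le\kappa<1/2$, then Propositions 5.1, 5.2 and 6.1 give
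$$\Pi_n^c\asymp n^{1/2-\kappa},\qquad \frac{n^{1/2-\kappa}}{\log(2n)}\lesssim\Pi_n\lesssim n^{1/2-\kappa}. \tag{6.2}$$

### 6.2 A fixed design law

The obstruction to conditional inference does not depend on letting $P$ and $L$ vary with $n$. Fix $P$, and consider the regular functionals $L_a\varphi=\langle a,K\varphi\rangle_P$, with $a\in L^2(P)$. Each of them is estimated at rate $n^{-1/2}$ by $n^{-1}\sum_ia(X_i)Y_i$. Let $\mathcal N(\tau)$ be the smallest number of $L^2(P)$-balls of radius $\tau$, with centres in $\mathcal F$, that cover $\mathcal F$.

**Theorem 6.2.** *Suppose that, for every $a\in L^2(P)$, the conditional interval for $L_a$ has expected length $O(n^{-1/2})$. Then $\log\mathcal N(\tau)=O(\tau^{-2})$ as $\tau\to0$.*

**Proof.** The maps $a\mapsto\sqrt n\,\Lambda_n(a)$ are continuous seminorms on $L^2(P)$, and by assumption they are pointwise bounded. By the uniform boundedness principle, there is an $A\ge1$ such that $\Lambda_n\le A/\sqrt n$ for all $n$.

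Let $\tau\le B$. Let $V\subset\mathcal F$ be a finite $\tau$-separated set whose elements have norm at most $2\tau$. Put $n=\lceil(64A/\tau)^2\rceil$. We claim that
$$\log\#V\le n\log(1+16n\tau^2)+2\log2. \tag{6.3}$$

Suppose not. Draw $f$ uniformly from $V$, independently of the design, and observe $y_i=f(X_i)+U_i/(2\sqrt n)$ for $i\le n$. Draw $f'$ from the posterior law of $f$. Then $(X,f,f')$ and $(X,f',f)$ have the same law.

The mutual information between $f$ and $(X,y)$ is at most $\frac n2\log(1+16n\tau^2)$. Fano's inequality therefore gives $\Pr(f\ne f')\ge1/2$.

The expectation of $\sum_i(f-f')^2(X_i)$ is twice the Bayes risk for estimating $(f(X_i))_i$. Comparison with the estimator $y$ shows that it is at most $1/2$. Hence the event $G=\{\sum_i(f-f')^2(X_i)\le4\}$ has probability at least $7/8$. By symmetry,
$$E\big(1_G\langle f,f-f'\rangle_P\big)=\tfrac12E\big(1_G\|f-f'\|_P^2\big)\ge\tfrac3{16}\tau^2 .$$
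On $G$, the function $(f-f')/2$ is admissible in the definition of $\Lambda_n(f)$. Since $f$ is independent of $X$, the left side is at most
$$2E\Lambda_n(f)\le4A\tau/\sqrt n\le\tau^2/16 .$$
This contradiction proves (6.3), whose right side is $O(\tau^{-2})$.

Finally, consider a ball of radius $4\tau$ in $\mathcal F$ with centre $f_0\in\mathcal F$. The map $f\mapsto(f-f_0)/2$ sends each finite $2\tau$-separated subset of this ball to a set $V$ as above. Thus
$$\log\mathcal N(2\tau)\le\log\mathcal N(4\tau)+O(\tau^{-2}).$$
Since $\mathcal N(B)=1$, summing over dyadic scales completes the proof. $\square$

## 7 Examples

### 7.1 Functional linear regression

Let $\mathcal X$ and $\mathcal C$ be contained in the unit ball of $\mathcal E$. Then
$$E\sup_{\varphi\in\mathcal C}\sum_i\varepsilon_iw_i\langle x_i,\varphi\rangle\le|w| .$$
So $d_x(w)^2\ge|w|^2-2|w|$, which gives $J_n\le2$. The criterion holds without any assumption on eigenvalues.

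Under a source condition, even the constant is asymptotically unaffected. Let $T=E(X_1\otimes X_1)$.

**Proposition 7.1.** *Suppose that $\|X_1\|\le1$ and $\mathcal C=\{T^{\beta/2}u:\|u\|\le1\}$, with $\beta>0$. Then, for every functional $L$ and every $t\ge0$,*
$$E\,\omega_X(t)\le\omega_P\Big(\frac{t+\zeta_n}{\sqrt n}\Big),\qquad\text{where }\ \zeta_n^2=\Big(\frac{t^2}n+\frac1{\sqrt n}\Big)^{\beta/(\beta+1)} .$$

**Proof.** Let $T_n$ be the sample version of $T$, so that $E\|T_n-T\|\le n^{-1/2}$. If $\varphi\in\mathcal C$ and $|K_X\varphi|\le t$, the interpolation inequality gives
$$\|\varphi\|^2\le\|K\varphi\|_P^{2\beta/(\beta+1)}\le\big(t^2/n+\|T_n-T\|\big)^{\beta/(\beta+1)}=:D^2 .$$
By Jensen's inequality, $ED^2\le\zeta_n^2$. For such a $\varphi$ and any $a\in L^2(P)$,
$$\langle a,K\varphi\rangle_P\le\frac tn\Big(\sum_ia(X_i)^2\Big)^{1/2}+D\,\Big\|\frac1n\sum_ia(X_i)X_i-E\,a(X_1)X_1\Big\| .$$
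The right side does not depend on $\varphi$, and its expectation is at most $(t+\zeta_n)\|a\|_P/\sqrt n$. Now apply (2.2). $\square$

Taking $t=z$, the expected length of (2.3) is at most $(1+o(1))\,2\omega_P(z/\sqrt n)$, uniformly in $L$. Here $2\omega_P(z/\sqrt n)$ is the length of the corresponding interval in the limiting white noise problem.

Next let $L\varphi=\langle\varphi,\mu\rangle$, where $\mu=T^{\gamma/2}v$, $\|v\|\le1$ and $0\le\gamma\le1$. Interpolation gives $\omega_P(\tau)\le\tau^{(\beta+\gamma)/(\beta+1)}$. Taking $t=0$, we obtain
$$E\,\omega_X(0)=o\big(n^{-(\beta+\gamma)/(2\beta+2)}\big).$$
For bounded regressors, the irreducible bias is therefore negligible relative to the rate in Florens et al. (2016).

### 7.2 Instrumental regression

Let $W$ and $Z=W+V$ take values in the $d$-dimensional torus. Suppose that $V$ is independent of $W$ and has the Laplace density whose Fourier coefficients are $(1+4\pi^2|k|^2)^{-1}$. Then $K=(I-\Delta)^{-1}$. We impose only boundedness on the structural function: $\mathcal C=\{\varphi\in L^2:|\varphi|\le1\}$.

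The class $\mathcal F$ contains a ball of $C^2$. Disjoint bumps therefore show that $s_m\gtrsim m^{-2/d}$. It is also contained in a ball of the Besov space $B^2_{\infty,\infty}$, whose entropy in the supremum norm is $O(\tau^{-d/2})$ (Edmunds and Triebel, 1996). A cube of half-width $s$ on $m$ points provides $2^m$ functions at mutual distance at least $2s$. Hence $s_m\asymp m^{-2/d}$.

For $d\le3$, the conditional interval thus has the optimal order for every law of the instrument and every functional.

For $d\ge5$, (6.2) shows that the price of conditioning is of order $n^{1/2-2/d}$. No procedure can reduce this worst-case loss by more than a logarithmic factor unless it is given information on the law of $W$. Moreover, for uniformly distributed $W$ the $L^2$-entropy of $\mathcal F$ is of order $\tau^{-d/2}$. By Theorem 6.2, there is then a fixed $\mu=K^*a$, estimable at rate $n^{-1/2}$, whose conditional interval does not have expected length $O(n^{-1/2})$.

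### 7.3 Two classes on the boundary

In this subsection $K$ is the identity.

First, let $\mathcal F$ consist of the $1$-Lipschitz functions on $[0,1]^2$ that are bounded by $1$. Here $s_m\asymp m^{-1/2}$. The class is not Donsker for the uniform law, since its uniform deviations are of order $\sqrt{(\log n)/n}$ (Ajtai et al., 1984).

The criterion nevertheless holds. Order any $n\ge2$ points along Hilbert's space-filling curve, which is Hölder continuous of order $1/2$. Then there is a universal constant $C_0$ such that
$$\sum_{i<n}\big(f(x_{i+1})-f(x_i)\big)^2\le C_0^2\qquad\text{for all }f\in\mathcal F .$$
On the other hand, $E\sum_{i<n}(\varepsilon_{i+1}w_{i+1}-\varepsilon_iw_i)^2\ge|w|^2$. The differencing operator has norm at most $2$, so $|w|\le C_0+2d_x(w)$. Hence $\sup_nJ_n<\infty$.

Second, let $\mathcal X=\{1,2,\dots\}$ and $\mathcal F=\{f:|f(j)|\le j^{-1/2}\text{ for all }j\}$, viewed as a subset of $\ell^2$ with weights $2^{-j}$. Here $s_m=m^{-1/2}$. Taking $x_j=j$ and $w_j=j^{-1/2}$ gives $d_x(w)=0$, so that $J_n\ge\sqrt{\log n}$. By Propositions 5.1, 5.2 and 6.1, $\Pi_n^c\asymp\sqrt{\log(2n)}$ and $\Pi_n\to\infty$.

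These two classes have shattering numbers of the same order, and they lie on opposite sides of Theorem 3.1. The criterion can therefore be replaced neither by the Donsker property nor by a condition on the order of the fat-shattering dimension.
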